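# A Sorting approach to the feasible set of Post Randomization Methods under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post Randomization Methods (PRAM) protect a categorical variable by passing it through a stochastic matrix. Ayed, Battiston and Camerlenghi (2020) choose this matrix by maximizing Mutual Information under $\alpha$-Differential Privacy. Their main result lists the vertices of the feasible polytope for $S\ge4$ categories and $e^{\alpha}+e^{-\alpha}\le S-2$. In this work, we give a short proof of that result. After the coordinates are sorted, the polytope is described by just $S+1$ inequalities in $S$ variables. At most one of them is strict at a vertex, and the choice of that inequality produces the list. The same proof covers the larger range $e^{\alpha}\le S-2$, which is sharp.

**Keywords:** Post Randomization Methods, Differential Privacy, Mutual Information, Convex Polytopes.

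## 1 Introduction

An agency that publishes microdata must prevent respondents from being recognized through variables such as age or place of residence. *Post Randomization Methods* (PRAM), introduced by Kooiman et al. (1997), do so by replacing the category of each respondent with a random one, drawn according to a stochastic matrix $M$. *Differential Privacy* (Dwork et al. (2006)) measures the resulting protection by a single parameter $\alpha\ge0$.

Ayed et al. (2020) consider matrices determined by their diagonal $q=(q_1,\dots,q_S)$, and look for the private one that retains the most Mutual Information. The private diagonals form a polytope, and the search can be restricted to its vertices. Their main result, Proposition 3.2 of that paper, lists these vertices.

Their proof first studies a planar quadrilateral in order to discard some constraints. It then derives bounds on the coordinates, and a lemma on how many coordinates can lie outside a certain interval. This leaves four configurations, for which convex combinations of the listed points are constructed. We know of no other published proof.

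In this work, we replace that construction by a count. Sorting the coordinates reduces the $3S(S-1)$ privacy constraints to two. With the $S-1$ ordering constraints, there are $S+1$ inequalities, and a vertex must satisfy $S$ of them with equality. No convex combination has to be found, and the list of vertices is derived without being known in advance. We also verify that every listed point is a vertex, a step that the original argument leaves implicit, and we obtain the exact range of $\alpha$ in which the list is correct.

Section 2 reviews related work and recalls the only fact about polyhedra that is needed. Section 3 presents the model, an example and the main result. Section 4 concludes, and the proofs are in the Appendix.

## 2 Literature Review

### 2.1 Extremal private mechanisms

Kairouz et al. (2016) show that a large class of utilities, including Mutual Information, is maximized over all locally private mechanisms by staircase mechanisms. Holohan et al. (2017) study the polytope of all private $S\times S$ stochastic matrices, and characterize its vertices with $1$, $2$ or $S$ non-zero columns. The matrices considered here form an affine slice of that polytope. The slice has vertices of its own, as Subsection 3.2 illustrates.

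The closest argument to ours is Proposition 4 of Nam et al. (2023). It finds the extremal mechanisms with binary output by writing the constraints in terms of the smallest and largest entries of a column. Sorting also appears in Ghazi et al. (2026), who order the inputs by likelihood ratio in a testing problem.

### 2.2 Vertices and symmetry

Let $P\subseteq\mathbb R^S$ be defined by finitely many linear inequalities. A *vertex* of $P$ is a point of $P$ that is not the midpoint of two distinct points of $P$. An inequality is *tight* at a point if it holds there with equality. We use the following textbook criterion (Bertsimas and Tsitsiklis (1997), Theorems 2.2 and 2.3).

**Fact 1.** *A point of $P$ is a vertex if and only if it is the unique solution of the equations given by the inequalities tight at that point. In particular, at least $S$ inequalities are tight at a vertex.*

Studying a permutation-invariant set through its sorted points is a classical device; see for example Kim et al. (2019) and Castillo et al. (2021). Our contribution is to observe that, for the PRAM polytope, it leaves only one inequality more than the dimension.

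## 3 A sorting approach to PRAM under Differential Privacy

### 3.1 Model of PRAM

Let $X$ take values in $\{1,\dots,S\}$ with probabilities $p=(p_1,\dots,p_S)$, and let $Z$ be its released version. Throughout, we write
$$t=e^{\alpha},\qquad d=S-1.$$
In the model of Ayed et al. (2020), the probabilities $M_{kl}=\mathbb P(Z=l\mid X=k)$ are
$$M_{kk}=q_k,\qquad M_{kl}=\frac{1-q_k}{d}\quad(l\ne k).$$
Differential Privacy requires that no entry of $M$ exceed $t$ times another entry of the same column. This means that, for all $k\neq l$,
$$d\,q_k+t\,q_l\le t, \tag{A}$$
$$dt\,q_k+q_l\ge 1, \tag{B}$$
$$t\,q_k-q_l\le t-1. \tag{C}$$
Here (A) and (B) compare a diagonal entry with an off-diagonal one. Condition (C) compares two off-diagonal entries, and is absent when $S=2$.

We denote by $\mathcal T_\alpha$ the set of solutions. It is invariant under permutations of the coordinates. If $\alpha=0$, it is the single point $(1/S,\dots,1/S)$. If $\alpha>0$, conditions (A) and (B), which read
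$$t^{-1}(1-q_l)\le d\,q_k\le t\,(1-q_l), \tag{1}$$
already force $q\in[0,1]^S$.

For independent records with law $p$, the program of Ayed et al. (2020) is to maximize the Mutual Information $f(q)=I(X,Z)$ over $\mathcal T_\alpha$. The vertices matter because of their Proposition 3.1, which we state with the hypothesis on $p$ made explicit.

**Proposition 3.1.** *Let $S\geq 2$. For every $p$, some vertex of $\mathcal T_\alpha$ maximizes $f$. If all $p_k$ are positive, then every maximizer is a vertex.*

The second claim needs a hypothesis on $p$, since $f\equiv0$ when $p$ is a point mass. A proof is included for completeness. It is not used in the proof of the main result.

### 3.2 Example

Take $S=4$ and $\alpha=\log2$. As shown in the Appendix, the sorted feasible points are the solutions of five inequalities,
$$q_1\ge q_2\ge q_3\ge q_4,\qquad 3q_1+2q_2\le2,\qquad 6q_4+q_3\ge1 .$$
Omitting one of them and solving the other four as equations gives the following points.

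| Omitted inequality | Solution |
|---|---|
| $3q_1+2q_2\le2$ | $(1/7,\ 1/7,\ 1/7,\ 1/7)$ |
| $q_1\ge q_2$ | $(4/7,\ 1/7,\ 1/7,\ 1/7)$ |
| $q_2\ge q_3$ | $(2/5,\ 2/5,\ 1/7,\ 1/7)$ |
| $q_3\ge q_4$ | $(2/5,\ 2/5,\ 2/5,\ 1/10)$ |
| $6q_4+q_3\ge1$ | $(2/5,\ 2/5,\ 2/5,\ 2/5)$ |

Their permutations are the sixteen vertices of $\mathcal T_\alpha$.

For the third point, the first column of $M$ takes three values, $2/5$, $2/7$ and $1/5$. At a vertex of the polytope of all private matrices having no zero column, each column takes only two values (Holohan et al. (2017), Corollary 5). So this vertex of $\mathcal T_\alpha$ is not a vertex of the larger polytope.

### 3.3 Feasible set

In the notation of Ayed et al. (2020), let
$$v_{\alpha}=\frac{t}{t+d},\qquad v_{-\alpha}=\frac{t^{-1}}{t^{-1}+d},\qquad v_{\max}=\frac{t}{t^{-1}+d},\qquad v_{\min}=\frac{t^{-1}}{t+d}.$$
These numbers satisfy $v_{\min}\le v_{-\alpha}\le v_\alpha\le v_{\max}$, and they solve the equations
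$$d\,v_\alpha+t\,v_\alpha=t,\qquad d\,v_{\max}+t\,v_{-\alpha}=t, \tag{2}$$
$$dt\,v_{-\alpha}+v_{-\alpha}=1,\qquad dt\,v_{\min}+v_{\alpha}=1. \tag{3}$$

**Proposition 3.2.** *Let $S\ge4$ and $0\le\alpha\le\log(S-2)$. The vertices of $\mathcal T_\alpha$ are exactly the permutations of the following vectors:*

1. $(v_\alpha,\dots,v_\alpha)$;
2. $(v_{-\alpha},\dots,v_{-\alpha})$;
3. $(v_\alpha,\dots,v_\alpha,v_{-\alpha},\dots,v_{-\alpha})$, *with $j$ copies of $v_\alpha$, where $2\le j\le S-2$;*
4. $(v_\alpha,\dots,v_\alpha,v_{\min})$;
5. $(v_{\max},v_{-\alpha},\dots,v_{-\alpha})$.

Ayed et al. (2020) obtain this list under the assumption
$$\alpha\le\log\big(S-2+\sqrt{S(S-4)}\big)-\log2 .$$
Since $\sqrt{S(S-4)}<S-2$, their result is contained in Proposition 3.2. For $S=4$, their assumption allows only $\alpha=0$, while Proposition 3.2 reaches $\alpha=\log 2$.

The range cannot be enlarged further. The fifth vector has
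$$t\,q_1-q_S=(t-1)\,\frac{t^2+t+1}{1+dt},$$
so it violates (C) as soon as $t>d-1=S-2$.

## 4 Conclusions and future work

In this work, we have obtained the vertices of the PRAM polytope from a system of $S+1$ inequalities. Each of the $S+1$ vectors in Proposition 3.2 corresponds to the one inequality that it satisfies strictly, when $\alpha>0$. For $\alpha>\log(S-2)$, the constraints of type (C) are no longer redundant, and the same reduction is a natural starting point for describing the new vertices. Another direction is to use the ordering of $p$ to decide which vertex maximizes the Mutual Information.

## Appendix

### A.1 Proof of Proposition 3.1

The case $\alpha=0$ is trivial, so let $\alpha>0$. We use a standard second-derivative form of the convexity of Mutual Information in the channel (for convexity itself, see Cover and Thomas (2006), Theorem 2.7.4).

Assume first that all $p_k>0$, and suppose that a maximizer $q$ is not a vertex. Then $q\pm h\in\mathcal T_\alpha$ for some $h\ne0$. By (1), if one coordinate of $q$ were $0$ or $1$, then $q$ would be a corner of $[0,1]^S$, and hence a vertex. So all entries of $M$ are positive.

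Write $m_l=\sum_kp_kM_{kl}$, so that $f=\sum_{k,l}p_kM_{kl}\log M_{kl}-\sum_lm_l\log m_l$. Let dots denote derivatives along $q+sh$ at $s=0$, and set $R=\dot M_{XZ}/M_{XZ}$. Since $M$ is affine in $s$,
$$\ddot f=\sum_{k,l}p_k\frac{\dot M_{kl}^2}{M_{kl}}-\sum_l\frac{\dot m_l^2}{m_l}=\mathbb E\,\mathrm{Var}(R\mid Z).$$
At a maximum $\ddot f\le0$, so $R$ is a function of $Z$. That is,
$$\frac{h_l}{q_l}=-\frac{h_k}{1-q_k}\qquad\text{for all }k\ne l .$$
Thus the coordinates of $h$ are all non-zero and any two have opposite signs, which forces $S=2$. Multiplying the two relations then gives $q_1+q_2=1$. The rows of $M$ therefore coincide, and $f(q)=0$. This is a contradiction, because $(v_\alpha,v_\alpha)$ is feasible and $f(v_\alpha,v_\alpha)>0$.

A general $p$ is the limit of a sequence of positive probability vectors. One of the finitely many vertices is optimal for infinitely many terms of the sequence, and by continuity it is optimal for $p$. $\square$

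### A.2 Proof of Proposition 3.2

If $\alpha=0$, all the listed vectors equal the only feasible point. We therefore assume $1<t\le d-1$. By symmetry, it suffices to consider sorted vectors, $q_1\ge\dots\ge q_S$.

**Step 1: the sorted feasible points.** For a sorted vector, conditions (A) and (B) imply (C). Indeed, put $u=(1-q_2)/(dt)$. Then (A) gives $q_1\le t^2u$, and (B) gives $u\le q_S$. Hence $u\le q_2=1-dtu$, that is, $u\le 1/(1+dt)$. For all $k\neq l$ we get
$$t\,q_k-q_l\le t\,q_1-q_S\le(t^3-1)\,u\le(t-1)\,\frac{t^2+t+1}{1+dt}\le t-1,$$
where the last inequality uses $t+1\le d$.

Since $d>t$, the left side of (A) is largest at $(k,l)=(1,2)$. Since $dt>1$, the left side of (B) is smallest at $(k,l)=(S,S-1)$. So the set $\Delta$ of sorted feasible points is defined by the $S+1$ inequalities
$$q_1\ge q_2\ge\dots\ge q_S,\qquad d\,q_1+t\,q_2\le t,\qquad dt\,q_S+q_{S-1}\ge1. \tag{4}$$

**Step 2: every vertex is listed.** A sorted vertex $q$ of $\mathcal T_\alpha$ is also a vertex of the subset $\Delta$. By Fact 1, at most one inequality in (4) is strict at $q$.

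If $q$ is constant, one of the last two inequalities is tight, and $q$ is vector 1 or vector 2.

Otherwise $q_j>q_{j+1}$ for some $j$, and all the other inequalities are tight. Thus $q$ consists of $j$ copies of a number $x$, followed by $S-j$ copies of a number $y$. We read off $x$ and $y$ from the last two inequalities of (4), now equations, using (2) and (3). If $j\ge2$, the first equation gives $x=v_\alpha$. If $j\le S-2$, the second gives $y=v_{-\alpha}$. For $j=1$, the first equation then gives $x=v_{\max}$, and for $j=S-1$, the second gives $y=v_{\min}$. These are vectors 3, 4 and 5.

**Step 3: every listed vector is a vertex.** Each listed vector is sorted, and satisfies (4) by (2), (3) and $v_{-\alpha}\le v_\alpha$. It is therefore feasible, and by Fact 1 it remains to see that its tight constraints determine it.

Two coordinates $q_k,q_l$ equal to $v_\alpha$ make (A) tight for both $(k,l)$ and $(l,k)$. These two equations determine $q_k$ and $q_l$, because $d^2\ne t^2$. In the same way, two coordinates equal to $v_{-\alpha}$ are determined by (B), because $(dt)^2\ne1$. Whenever $v_\alpha$ or $v_{-\alpha}$ occurs in a listed vector, it occurs at least twice, so all such coordinates are determined. A remaining coordinate $v_{\max}$ or $v_{\min}$ is then determined by the tight constraint given by the second equation of (2) or (3), respectively. $\square$
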